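\documentclass[11pt,reqno]{amsart}

\usepackage[T1]{fontenc}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red,urlcolor=blue]{hyperref}

\allowdisplaybreaks
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathbb H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\cM}{\mathcal M}
\newcommand{\cR}{\mathcal R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cG}{\mathcal G}
\newcommand{\sv}{\mathsf v}
\newcommand{\sfq}{\mathsf q}
\newcommand{\eps}{\epsilon}

\title[Singular optimal controls for nonlinear heat models]
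{Singular optimal controls for a class of nonlinear heat conduction models in high dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the unconstrained quadratic tracking problem for $u_t-\Delta u+b(u)|\nabla u|^2=f$, where $b$ is smooth and $b(s)s\ge0$. Without the gradient term, bounded data give bounded optimal controls in every dimension. We show that the gradient term destroys this property. Suppose that $b\not\equiv0$ and that $|b(s)|\exp(-\int_0^sb)$ attains its maximum, as for $b(s)=s$. Then, in every sufficiently high dimension and for every Tikhonov parameter, there are smooth data whose unique optimal control is unbounded and whose optimal state is discontinuous, at one point at the initial time. For a particular $b$ in each of the dimensions $11$ to $15$ we give an example with an explicit singular adjoint, a bounded target and a small Tikhonov parameter.
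\end{abstract}

\maketitle

\section{Introduction}

Let $T>0$, let $\Omega\subset\R^d$ be a smooth bounded domain containing the origin, and put $Q:=(0,T)\times\Omega$ and $\Sigma:=(0,T)\times\partial\Omega$. This paper concerns the regularity of optimal controls for
\begin{equation}\label{Model}
\begin{cases}
u_t-\Delta u+b(u)|\nabla u|^2=f,&\text{in }Q,\\
u=0,&\text{on }\Sigma,\\
u(0,x)=u_0(x),&\text{for }x\in\Omega.
\end{cases}
\end{equation}
With $\rho(s):=\exp(-\int_0^sb)$, the equation reads $\rho(u)u_t-\operatorname{div}(\rho(u)\nabla u)=\rho(u)f$. It is the heat balance of a body with unit diffusivity and temperature-dependent density $\rho$, heated at the rate $f$ per unit mass.

Menezes and L\'imaco \cite{ML} studied the optimal control of this model, allowing also a variable diffusivity $a(u)$, for $d=1$ and small data. They proved existence, derived the optimality system, and obtained uniqueness for a large Tikhonov parameter. They observe that the structure of their results does not refer to the dimension, and they ask what a dimension-dependent theory would look like. For other quasilinear parabolic control problems see \cite{BN,CC}. Quadratic gradient terms in dimensions two and three are treated in \cite{BHMN} under constraints on the gradient of the state.

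These works keep the state bounded by the choice of the admissible controls. For semilinear equations no such device is needed. Casas and Wachsmuth \cite[Theorem 2.8]{CW} consider $u_t-\Delta u+h(u)=f$ with $h\in C^1$, $h(0)=0$ and $h'$ bounded below. They prove that, for bounded data, every minimizer of the quadratic tracking cost over $L^2(Q)$ is bounded. Their theorem restricts neither the dimension nor the growth of $h$. One might expect the same for \eqref{Model} when the gradient term is absorbing, since the equation is scalar and obeys a maximum principle. We show that this is false.

We consider the problem
\begin{equation}\label{Opt}
\min J(u,f),\qquad J(u,f):=\frac12\|u-u_d\|_{L^2(Q)}^2+\frac\lambda2\|f\|_{L^2(Q)}^2,
\end{equation}
where $\lambda>0$ and the minimum is over all solutions of \eqref{Model} with $f\in L^2(Q)$, in the sense of Definition~\ref{def:adm}. Our assumptions are the following.
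\begin{enumerate}
\item[(\textbf{A1})] $b\in C^\infty(\R)$, $b\not\equiv0$, and $b(s)s\ge0$ for all $s$.
\item[(\textbf{A2})] The function $|\rho'|=|b|\rho$ attains its maximum $c_0$ on $\R$.
\end{enumerate}

\begin{example}
The sign condition is the one used in \cite{ML}. Assumption (\textbf{A2}) holds whenever $b\rho\to0$ at infinity. This covers $b(s)=s^k$ with $k$ odd, and every polynomial or compactly supported $b$ satisfying (\textbf{A1}).
\end{example}

Our main result is Theorem~\ref{thm:main}. Under (\textbf{A1})--(\textbf{A2}) there is $d_0=d_0(b)$ such that, for $d\ge d_0$ and any $\Omega$, $T$ and $\lambda$, there are $C^\infty$ data for which \eqref{Opt} has exactly one solution, and its control satisfies
\[
|f^*(t,x)|\asymp\frac1{t+|x|^2}\qquad\text{near }(t,x)=(0,0).
\]
At $x=0$ the optimal temperature jumps away from its initial value instantly. The data can be arbitrarily small in the norms used in \cite{ML}. Bounded controls give the same infimum but do not attain it. Theorem~\ref{thm:explicit} provides such a singularity already for $11\le d\le15$, for a particular $b$, small $\lambda$ and a bounded target. We make no claim for $d\le10$. To our knowledge, these are the first singular solutions of an unconstrained problem of the form \eqref{Opt} for a scalar uniformly parabolic equation with smooth data.

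The proof has three parts. A Hardy inequality, whose constant grows with $d$, turns a singular solution of the optimality system into the global minimizer. We construct such a solution in self-similar form, using $2/d$ as a small viscosity. We then correct it so that the target becomes smooth.

The result is in the spirit of the singular extremals of De Giorgi \cite{DG} and Maz'ya \cite{Ma}, with the difference that here the coefficient $b$ is prescribed. The use of Hardy's inequality to prove minimality or stability in high dimensions goes back to \cite{JK,BV}, and global optimality is deduced from a bound on the adjoint state in \cite{ADH}. The explicit profile in Theorem~\ref{thm:explicit} is a known blow-up solution of the Fujita equation \cite{GV}. Forward-backward systems with a focusing coupling also occur in mean field games, where classical solutions may fail to exist in supercritical regimes \cite{CG}.

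Section~\ref{sec:model} sets up the optimality system, and Section~\ref{sec:suff} proves a criterion for global optimality. Section~\ref{sec:self} presents the self-similar solutions, whose construction is carried out in the two appendices. Section~\ref{sec:main} contains the main results, and Section~\ref{sec:concl} lists open questions.

We write $\|\cdot\|$ for the norm of $L^2(Q)$, and
\[
\cL:=\partial_t-\Delta,\qquad \cL^*:=-\partial_t-\Delta,\qquad \theta(t,x):=t+\frac{|x|^2}{2d}.
\]
Let $O:=(0,0)$ and $\HH:=([0,\infty)\times\R^d)\setminus\{O\}$. A function $h$ on $\HH$ is \emph{homogeneous of degree $\alpha$} if $h(\kappa t,\sqrt\kappa\,x)=\kappa^\alpha h(t,x)$ for all $\kappa>0$. The set $\{t>0,\ \theta<r\}$ has measure proportional to $r^{1+d/2}$. We fix a smooth $\chi:\R\to[0,1]$ with $\chi=1$ on $(-\infty,1]$ and $\chi=0$ on $[2,\infty)$.

\section{The model and its optimality system}\label{sec:model}

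By (\textbf{A1}), $0<\rho\le1$, and $\rho$ is nonincreasing in $|s|$ on each half-line. We use the Kirchhoff transform
\[
\Phi(s):=\int_0^s\rho,\qquad I:=\Phi(\R),\qquad \sigma(\Phi(s)):=\rho(s)^2.
\]
Then $\sigma\in C^\infty(I)$ and $\sigma'(\Phi(s))=2\rho'(s)$, so $|\sigma'|\le2c_0$. Put
\[
\mathcal W:=L^2(0,T;H^2(\Omega)\cap H^1_0(\Omega))\cap H^1(0,T;L^2(\Omega)).
\]

\begin{definition}[Admissible pair]\label{def:adm}
A pair $(u,f)\in L^2(Q)^2$ is \emph{admissible} if $v:=\Phi(u)$ belongs to $\mathcal W$ and satisfies $\cL v=\rho(u)f$ and $v(0)=\Phi(u_0)$.
\end{definition}

By the chain rule and maximal regularity, every strong solution $u\in\mathcal W$ of \eqref{Model} gives an admissible pair. Conversely, an admissible pair with $u$ bounded is a strong solution. Competitors in \eqref{Opt} need not be bounded.

For a smooth function $v$ with values in $I$, set
\[
q[v]:=\frac{\cL v}{\sigma(v)},\qquad \cP(v):=\cL^*q[v]-\tfrac12\sigma'(v)\,q[v]^2.
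\]
In the variables $v=\Phi(u)$ and $q=f/\rho(u)$, the formal optimality system of \eqref{Opt} is
\begin{equation}\label{OS}
\cL v=\sigma(v)q,\qquad \cL^*q=\tfrac12\sigma'(v)q^2+\frac{u_d-u}{\lambda\rho(u)},
\end{equation}
with $v=q=0$ on $\Sigma$, $v(0)=\Phi(u_0)$ and $q(T)=0$. The adjoint state of \cite{ML} is $\varphi=-\lambda\rho(u)q$. We shall choose $v$ first and read off the data from \eqref{OS}.

\begin{definition}[Candidate]\label{def:cand}
Let $d\ge7$. A function $v^*\in C^\infty(\overline Q\setminus\{O\})$ is a \emph{candidate} if:
\begin{enumerate}
\item[(a)] it takes values in a compact interval $I_*\subset I$ and vanishes near $\overline\Sigma$ and near $\{t=T\}$;
\item[(b)] $v^*(0,x)$ is constant for small $x\ne0$;
\item[(c)] $\partial_t^j\partial_x^\gamma v^*=O(\theta^{-j-|\gamma|/2})$ for all $j,\gamma$, and $g:=\cP(v^*)$ is bounded.
\end{enumerate}
To a candidate we associate $u^*:=\Phi^{-1}(v^*)$, $q^*:=q[v^*]$, $f^*:=\rho(u^*)q^*$ and the data
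\begin{equation}\label{data}
u_0:=u^*(0,\cdot)\in C_c^\infty(\Omega),\qquad u_d:=u^*+\lambda\rho(u^*)g\in L^\infty(Q).
\end{equation}
\end{definition}

Since $d\ge7$, we have $\theta^{-2}\in L^2(Q)$. Hence $u^*,v^*,q^*,f^*\in\mathcal W$ and $(q^*)^2\in L^2(Q)$, and $(u^*,f^*)$ is admissible.

\begin{lemma}[Expansion of the cost]\label{lem:exp}
Let $v^*$ be a candidate and let $(u,f)$ be admissible for the data \eqref{data}. Put $v:=\Phi(u)$, $\phi:=v-v^*$ and $e:=f-\rho(u)q^*$. Then
\begin{equation}\label{exp}
J(u,f)-J(u^*,f^*)=\frac12\|u-u^*\|^2+\frac\lambda2\|e\|^2-\frac\lambda2\int_QR_1\,(q^*)^2+\lambda\int_QR_2\,g,
\end{equation}
where $R_1:=\sigma(v)-\sigma(v^*)-\sigma'(v^*)\phi$ and $R_2:=\phi-\rho(u^*)(u-u^*)$. Moreover,
\begin{equation}\label{rem}
|R_1|+|R_2|\le C(b,I_*)\,|u-u^*|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Since $\cL v=\rho(u)f$ and $\cL v^*=\sigma(v^*)q^*$, expanding $e^2$ gives
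\[
\tfrac12f^2-\tfrac12(f^*)^2=\tfrac12e^2+q^*\cL\phi-\tfrac12\big(\sigma(v)-\sigma(v^*)\big)(q^*)^2.
\]
Both $\phi$ and $q^*$ lie in $\mathcal W$, with $\phi(0)=0$ and $q^*(T)=0$. Therefore
\[
\int_Qq^*\cL\phi=\int_Q\phi\,\cL^*q^*=\int_Q\phi\big(\tfrac12\sigma'(v^*)(q^*)^2+g\big).
\]
By \eqref{data}, the tracking terms differ by $\frac12\|u-u^*\|^2-\lambda\int_Qg\rho(u^*)(u-u^*)$. This proves \eqref{exp}.

The function $\sigma$ is smooth near $I_*$ and Lipschitz on $I$, so $|R_1|\le C\phi^2\le C|u-u^*|^2$. Finally, $|\Phi''|\le c_0$ bounds $R_2$.
\end{proof}

\section{A sufficient condition for global optimality}\label{sec:suff}

\begin{lemma}[Parabolic Hardy inequality]\label{lem:hardy}
Let $w\in L^2(0,T;H^1_0(\Omega))\cap H^1(0,T;L^2(\Omega))$ with $w(0)=0$, and let $h\in L^2(Q)$. Suppose that $\cL w=h$, or that $w\ge0$ and $\cL w\le h$ in the sense of distributions. Then
\[
\|w/\theta\|\le\frac8d\,\|h\|.
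\]
\end{lemma}

\begin{proof}
Let $\vartheta:=\theta+\tau$ with $\tau>0$. Then $\vartheta_t=\Delta\vartheta=1$ and $|\nabla\vartheta|^2\le2\vartheta/d$. Test with $w/\vartheta$ and write $y:=w/\sqrt\vartheta$. Dropping the nonnegative term at $t=T$, we get
\[
\int_Q\frac{hw}\vartheta\ge\int_Q\Big(\frac{y^2}{2\vartheta}+|\nabla y|^2-\frac{|\nabla\vartheta|^2}{4\vartheta^2}y^2\Big).
\]
Expanding $\int_Q|\nabla y+ky\nabla\vartheta/\vartheta|^2\ge0$ gives
\[
\int_Q|\nabla y|^2\ge\int_Q\Big(\frac k\vartheta-(k+k^2)\frac{|\nabla\vartheta|^2}{\vartheta^2}\Big)y^2 .
\]
With $k+\frac12=\frac d4$ we obtain
\[
\int_Q\frac{hw}\vartheta\ge\Big(k+\frac12-\frac2d\Big(k+\frac12\Big)^2\Big)\int_Q\frac{y^2}\vartheta=\frac d8\,\|w/\vartheta\|^2.
\]
Apply the Cauchy--Schwarz inequality and let $\tau\to0$.
\end{proof}

\begin{theorem}[Global optimality]\label{thm:suff}
Assume (\textbf{A1})--(\textbf{A2}). Given a compact interval $I_*\subset I$ and $M_*>0$, there is $d_1=d_1(b,I_*,M_*)\ge7$ with the following property. Let $d\ge d_1$, and let $v^*$ be a candidate with values in $I_*$ such that
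\begin{equation}\label{crit}
\theta|q^*|\le M_*,\qquad \theta^2|g|\le M_*\qquad\text{in }Q.
\end{equation}
Then, for every $\lambda>0$, the pair $(u^*,f^*)$ is the unique solution of \eqref{Opt} with the data \eqref{data}.
\end{theorem}

\begin{proof}
We keep the notation of Lemma~\ref{lem:exp}. Constants depend only on $b$, $I_*$ and $M_*$.

\smallskip\noindent\emph{Step 1: Estimate of $\phi$.}
We have $\cL\phi=\rho(u)e+(\sigma(v)-\sigma(v^*))q^*$, so
\[
|\cL\phi|\le|e|+2c_0M_*|\phi|/\theta .
\]
Lemma~\ref{lem:hardy} shows first that $\|\phi/\theta\|$ is finite and then, for $d\ge32c_0M_*$, that
\begin{equation}\label{phi}
\|\phi/\theta\|\le\frac{16}d\|e\|.
\end{equation}

\smallskip\noindent\emph{Step 2: Estimate of $u-u^*$.}
Since $\Phi^{-1}$ need not be Lipschitz, large values of $u$ require a separate argument. Choose $R$ with $|\Phi^{-1}|\le R-1$ on $I_*$, and put $w:=(|u|-R)_+$. There is $\kappa>0$ such that $|\phi|\ge\kappa$ on $\{|u|>R\}$. Consequently
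\begin{equation}\label{split}
|u-u^*|\le C|\phi|+w\qquad\text{in }Q.
\end{equation}
By the sign condition, $w=\Psi(v)$ with $\Psi$ convex on $I$ and $|\Psi'(v)|=\mathbf 1_{\{|u|>R\}}/\rho(u)$.

Approximate $\Psi$ pointwise by smooth convex functions $\Psi_k$ with $0\le\Psi_k\le\Psi$, $|\Psi_k'|\le|\Psi'|$ and $\Psi_k''\in C_c^\infty(I)$. Then $\Psi_k(v)$ vanishes at $t=0$ and on $\Sigma$, and
\[
\cL\Psi_k(v)\le\Psi_k'(v)\rho(u)f\le|f|\mathbf 1_{\{|u|>R\}}\le|e|+\frac{M_*}\kappa\,\frac{|\phi|}\theta .
\]
Lemma~\ref{lem:hardy}, \eqref{phi} and Fatou's lemma give $\|w/\theta\|\le C\|e\|/d$. By \eqref{split},
\[
\|(u-u^*)/\theta\|\le\frac Cd\|e\|.
\]

\smallskip\noindent\emph{Step 3: Conclusion.}
By \eqref{rem} and \eqref{crit}, the last two terms of \eqref{exp} are at most $C\lambda d^{-2}\|e\|^2$ in absolute value. For large $d$ we obtain
\[
J(u,f)-J(u^*,f^*)\ge\frac12\|u-u^*\|^2+\frac\lambda4\|e\|^2 .
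\]
The right-hand side vanishes only if $(u,f)=(u^*,f^*)$.
\end{proof}

\section{Self-similar solutions of the optimality system}\label{sec:self}

At small scales the tracking term in \eqref{OS} is of lower order, and the system reduces to $\cP(v)=0$. To use Theorem~\ref{thm:suff} we need singular solutions of this equation with bounds that are uniform in $d$.

\begin{theorem}[Self-similar solutions]\label{thm:self}
Assume (\textbf{A1})--(\textbf{A2}). There are $d_2$, $M\ge1$ and a compact interval $I_0\subset I$ containing $0$, all depending only on $b$, with the following property. For every $d\ge d_2$ there is $\sv\in C^\infty(\HH;I_0)$, homogeneous of degree $0$, such that:
\begin{enumerate}
\item[(i)] $\cP(\sv)=0$, and $\sfq:=q[\sv]$ satisfies $M^{-1}\le\theta|\sfq|\le M$;
\item[(ii)] $\sv(0,x)$ and $\sv(t,0)$ are constant, and the two constants are different;
\item[(iii)] $|q[\chi(\theta)\sv]|+|\cP(\chi(\theta)\sv)|\le M$ on $\{1\le\theta\le2\}$.
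\end{enumerate}
\end{theorem}

\begin{proof}
We describe the reduction here and give the construction in Appendix~\ref{A}. Replacing $u$ by $-u$ and $b(s)$ by $-b(-s)$ if necessary, we may assume that $c:=\rho'$ has maximum $c_0$. Put
\[
\eps:=\frac2d,\qquad z:=\frac{|x|^2}{2d},\qquad\zeta:=\frac zt .
\]
On radial functions, $\Delta h=h_z+\eps zh_{zz}$ and $|\nabla h|^2=\eps zh_z^2$. We look for
\begin{equation}\label{ansatz}
\sv=\Phi(U(\zeta)),\qquad \sfq=\frac1{t\,p(\zeta)} .
\end{equation}
With $W:=-U'$, the equations $\cL\sv=\sigma(\sv)\sfq$ and $\cL^*\sfq=\frac12\sigma'(\sv)\sfq^2$ become
\begin{align}
\eps\zeta W'+(1+\zeta)W&=\frac{\rho(U)}p-\eps\zeta\,b(U)W^2,\label{odeW}\\
\eps\zeta p''+(1-\zeta)p'+p&=c(U)+2\eps\zeta\,\frac{(p')^2}p.\label{odep}
\end{align}

For $\eps=0$, equation \eqref{odep} degenerates at $\zeta=1$, and a smooth solution must satisfy $c'(U(1))=0$. If $U(1)$ is a maximum point of $c$, then $p$ lies above its tangent at $\zeta=1$. The slope of this tangent is free, and the choice $c_0/2$ gives $p\ge c_0(1+\zeta)/2$. Appendix~\ref{A} shows that this structure persists for small $\eps$.
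\end{proof}

Cutting off $\sv$ already gives a candidate, but its target \eqref{data} is discontinuous at $O$. The next lemma removes this defect.

\begin{lemma}[Correction for the tracking term]\label{lem:corr}
There is $d_3=d_3(b)\ge d_2$ with the following property. For every $d\ge d_3$ and $\lambda>0$ there is $y\in C^\infty(\HH)$ such that $y(0,\cdot)=0$,
\begin{equation}\label{ysmall}
\partial_t^j\partial_x^\gamma y=O\big(\theta^{3/2-j-|\gamma|/2}\big)\quad\text{as }\theta\to0,\quad\text{for all }j,\gamma,
\end{equation}
and $\hat v:=\sv+y$ and $\hat u:=\Phi^{-1}(\hat v)$ have the property that $\hat u+\lambda\rho(\hat u)\cP(\hat v)$ and all its derivatives are $O(\theta^N)$ as $\theta\to0$, for every $N$.
\end{lemma}

\begin{proof}
See Appendix~\ref{B}.
\end{proof}

\section{Singular optimal controls}\label{sec:main}

\begin{theorem}[Singularities from smooth data]\label{thm:main}
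Assume (\textbf{A1})--(\textbf{A2}). There is $d_0=d_0(b)$ such that the following holds for all $d\ge d_0$, all $\Omega$ and $T$, and all $\lambda,\delta>0$. There are $u_0\in C_c^\infty(\Omega)$ and $u_d\in C_c^\infty([0,T)\times\Omega)$ for which \eqref{Opt} has a unique solution $(u^*,f^*)$, and:
\begin{enumerate}
\item[(i)] $u^*$ and $f^*$ are smooth on $\overline Q\setminus\{O\}$, and $C^{-1}\le\theta|f^*|\le C$ near $O$. In particular, $f^*\in L^m(Q)$ if and only if $m<1+d/2$.
\item[(ii)] $u^*$ is bounded, and $\lim_{t\downarrow0}u^*(t,0)$ exists and differs from $u_0(0)$.
\item[(iii)] $\|u_0\|_{H^2(\Omega)}+\|u_d\|_{L^2(Q)}+\|f^*\|_{H^1(0,T;L^2(\Omega))}\le\delta$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $M$ and $I_0$ be given by Theorem~\ref{thm:self}. Fix a compact interval $I_*\subset I$ containing $I_0$ in its interior, and put $M_*:=4M+1$ and $d_0:=\max\{d_1(b,I_*,M_*),d_3\}$.

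Let $d\ge d_0$, take $\hat v$ from Lemma~\ref{lem:corr}, and set
\[
v^*:=\chi(\theta/r)\,\hat v ,
\]
where $r>0$ will be chosen small, depending on $d,\Omega,T,\lambda,\delta$. For small $r$, this function is supported in $[0,T)\times\Omega$ and takes values in $I_*$. By Lemma~\ref{lem:corr}, $\cP(\hat v)$ is bounded near $O$. So $v^*$ is a candidate. Its target \eqref{data} vanishes to infinite order at $O$, and is therefore smooth on $\overline Q$.

We check \eqref{crit}. On $\{\theta\le r\}$ we have $\theta|q^*|\le M+o(1)$ and $\theta^2|g|=o(1)$ as $r\to0$. By \eqref{ysmall}, the functions $v^*(rt,\sqrt r\,x)$ converge to $\chi(\theta)\sv$ with all derivatives on $\{1\le\theta\le2\}$. The operators $q[\cdot]$ and $\cP$ scale with degrees $-1$ and $-2$. Hence Theorem~\ref{thm:self}(iii) gives \eqref{crit} on $\{r\le\theta\le2r\}$ for small $r$. By Theorem~\ref{thm:suff}, $(u^*,f^*)$ is the unique solution of \eqref{Opt}.

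Assertions (i) and (ii) follow from Theorem~\ref{thm:self}(i)--(ii) and \eqref{ysmall}. Finally, $\|u_0\|_{H^2}=O(r^{(d-4)/4})$. The functions $u_d$, $f^*$ and $f^*_t$ are $O(\theta^{-2})$ uniformly in $r$ and are supported in $\{\theta\le2r\}$, so their $L^2(Q)$ norms are $O(r^{(d-6)/4})$. This proves (iii).
\end{proof}

\begin{corollary}[Bounded controls do not suffice]\label{cor:gap}
For the data of Theorem~\ref{thm:main}, the infimum of $J$ over admissible pairs with $f\in L^\infty(Q)$ equals $J(u^*,f^*)$ and is not attained.
\end{corollary}

\begin{proof}
Let $\bar v$ be the value of $\Phi(u_0)$ near $x=0$, and put
\[
v_k:=\chi(k\theta)\bar v+(1-\chi(k\theta))v^*,\qquad u_k:=\Phi^{-1}(v_k),\qquad f_k:=\cL v_k/\rho(u_k).
\]
For large $k$, the pair $(u_k,f_k)$ is smooth and admissible. It agrees with $(u^*,f^*)$ outside $\{\theta\le2/k\}$, and $|u_k|\le C$ and $|f_k|\le C/\theta$. By dominated convergence, $J(u_k,f_k)\to J(u^*,f^*)$. A minimizer among bounded controls would thus solve \eqref{Opt}, contradicting uniqueness.
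\end{proof}

\begin{remark}[Terminal observation]
Since $u^*(T)=0$, both results remain true, among strong solutions, if one adds a terminal term $\frac12\|Du(T)\|^2_{L^2(\Omega)}$ to the cost, with $D$ a bounded operator as in \cite{ML}.
\end{remark}

\subsection*{An example in dimensions 11 to 15}
Where the density is an affine function of the temperature, $\sigma'$ is constant and the equation for $q$ is the backward Fujita equation. A convexity argument can then replace Lemma~\ref{lem:hardy}.

\begin{theorem}[Explicit dimensions]\label{thm:explicit}
Let $11\le d\le15$. There is $b$ satisfying (\textbf{A1})--(\textbf{A2}), bounded with all its derivatives, with the following property. For all $\Omega$, $T$ and all sufficiently small $\lambda$, there are $u_0\in C_c^\infty(\Omega)$ and $u_d\in L^\infty(Q)\cap C^\infty(\overline Q\setminus\{O\})$ for which \eqref{Opt} has a unique solution, and this solution satisfies \textup{(i)} and \textup{(ii)} of Theorem~\ref{thm:main}. If the tracking term omits a suitable neighborhood of $O$, the same holds with $u_d\in C^\infty(\overline Q)$.
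\end{theorem}

\begin{proof}
\emph{Step 1: The adjoint profile.}
Put
\[
\gamma:=\sqrt{1+d/2}\in(2.549,3),\qquad \alpha:=4(\gamma-2)(3-\gamma),\qquad\beta:=24(\gamma-2),
\]
and $w(\xi):=(\alpha+|\xi|^2)^{-1}$. Then
\[
\Delta w^k=\big(4k(k+1)-2kd\big)w^{k+1}-4k(k+1)\alpha w^{k+2},\qquad \tfrac12\xi\cdot\nabla w^k=-kw^k+k\alpha w^{k+1}.
\]
Moreover $\alpha=12-2d+\frac56\beta$ and $24\alpha+\beta(8-2d-\alpha+\beta)=0$. It follows that $Y:=24\alpha w^2+\beta w$ solves
\[
-\Delta Y+\tfrac12\xi\cdot\nabla Y+Y=Y^2
\]
(see \cite{GV}). Thus $\sfq:=t^{-1}Y(x/\sqrt t)$ is smooth and positive on $\HH$, and $\cL^*\sfq=\sfq^2$.

\smallskip\noindent\emph{Step 2: The state profile.}
Let $\mathcal S:=-\Delta-\frac12\xi\cdot\nabla-2Y$, and let $Z$ be the regular radial solution of $\mathcal SZ=0$ with $Z(0)=1$. The formulas above give
\[
\mathcal Sw^4=\big(4-32(\gamma-1)(3-\gamma)w+32\alpha w^2\big)w^4 .
\]
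The quadratic factor has negative discriminant when $(\gamma-1)^2(3-\gamma)<2(\gamma-2)$. At $\gamma=2.549$ the left side is less than $1.083$ and the right side is $1.098$. The left side decreases on $(7/3,3)$, so the inequality holds throughout our range, and $\mathcal Sw^4>0$.

Write $s=|\xi|$ and $\omega(s):=s^{d-1}e^{s^2/4}$. From
\[
\big(\omega w^8(Z/w^4)'\big)'=\omega Z\,\mathcal Sw^4
\]
we see that $Z/w^4$ increases as long as $Z>0$. Hence $Z\ge\alpha^4w^4>0$ everywhere. Also
\[
Z'(s)=-\frac2{\omega(s)}\int_0^s\omega YZ<0,
\]
so $Z$ decreases to a limit $Z_\infty\in[0,1)$. If $Z=O(s^{-k})$ at infinity, this formula gives $Z'=O(s^{-k-3})$. If $Z_\infty$ were zero, iteration would give decay faster than every power, contradicting $Z\ge\alpha^4w^4$. Thus $Z_\infty>0$.

\smallskip\noindent\emph{Step 3: The coefficient.}
Let $I_1:=[-1+Z_\infty/8,-7/8]$. Choose a smooth nondecreasing $\sigma$ on $I:=(-1,\infty)$ such that
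\[
0<\sigma(v)\le2v+2,\quad\text{with equality on }I_1,
\]
with $\sigma(v)=(v+1)^2$ near $-1$ and $\sigma=1$ on $[0,\infty)$.

The map $v\mapsto\int_0^v\sigma^{-1/2}$ is a diffeomorphism of $I$ onto $\R$. Call its inverse $\Phi$, and put $\rho:=\Phi'$ and $b:=-\rho'/\rho$. Then $b\le0$, $b=-1$ near $-\infty$, and $b=0$ on $[0,\infty)$. So $b$ has the required properties.

The function $\sv:=-1+Z(x/\sqrt t)/8$ takes values in $I_1$ and satisfies $\cL\sv=\sigma(\sv)\sfq$ and $\cP(\sv)=0$. Its initial value is constant for $x\neq0$, so it is smooth on $\HH$ by local parabolic regularity \cite{LSU}.

\smallskip\noindent\emph{Step 4: Optimality.}
Fix $r$ so small that $v^*:=\chi(\theta/r)\sv$ is a candidate. On $\{\theta\le r\}$ we have $g=0$ and $R_1=\sigma(v)-(2v+2)\le0$. On $\{\theta>r\}$ both $q^*$ and $g$ are bounded. Lemma~\ref{lem:exp} yields
\[
J(u,f)-J(u^*,f^*)\ge\frac12\|u-u^*\|^2+\frac\lambda2\|e\|^2-C\lambda\int_{Q\cap\{\theta>r\}}|u-u^*|^2,
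\]
with $C$ independent of $\lambda$. For small $\lambda$ this gives optimality and uniqueness. Properties (i) and (ii) follow from Steps 1 and 2.

If the tracking term is integrated only over $Q\cap\{\theta>r/2\}$, the same inequality holds with its first term restricted to that set, and $u_d$ may be smoothed near $O$. For any minimizer, $e=0$ and $\phi=0$ for $t>r/2$. Then $|\cL\phi|\le C|\phi|/t$. Backward uniqueness for the heat operator with a bounded potential \cite{LM}, applied on $(\tau,T)$ for each $\tau>0$, gives $\phi=0$.
\end{proof}

\section{Conclusions and open questions}\label{sec:concl}

Under (\textbf{A1})--(\textbf{A2}), problem \eqref{Opt} has no dimension-free regularity theory. The Kirchhoff transform removes the gradient term from the state equation. The term reappears as the source $\frac12\sigma'(v)q^2$ in the adjoint equation, where it is focusing whenever the control drives the temperature toward higher density. In high dimensions the resulting concentration is globally optimal.

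We have not determined the smallest dimension in which this happens, and $d_0(b)$ is not explicit. In particular, our results do not decide the physical cases $d=2,3$ raised in \cite{ML}. We also leave open whether the singularity persists under perturbation of the data, whether it can occur at a positive time, and what changes for a variable diffusivity.

\appendix

\section{Detailed proof of Theorem~\ref{thm:self}}\label{A}

We solve \eqref{odeW}--\eqref{odep} by a fixed point argument with three parameters, chosen in this order: $K\ge\max\{1,c_0\}$ large, $\tau\in(0,1)$ small, and $\eps$ small. Constants $C$ depend only on $b$, and constants $C_K$ only on $b$ and $K$.

\smallskip\noindent\emph{Step 1: Three linear operators.}
Let $\nu(\zeta):=(\zeta e^\zeta)^{1/\eps}$ and
\[
\mathcal Nh(\zeta):=\frac1{\nu(\zeta)}\int_0^\zeta h\,\nu' .
\]
This is the solution of $\eps\zeta W'+(1+\zeta)W=(1+\zeta)h$ that is bounded at $0$. It is an average of $h$ over $(0,\zeta)$, in which the points $\xi<\zeta-l$ have total weight at most $e^{-l/\eps}$. Since $1+\zeta\le(1+\xi)(1+\zeta-\xi)$, for $\eps\le1$ we have
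\begin{equation}\label{Nest}
\begin{aligned}
|h|\le(1+\zeta)^{-3}&\ \Longrightarrow\ |\mathcal Nh|\le C(1+\zeta)^{-3},\\
|h'|\le(1+\zeta)^{-3}&\ \Longrightarrow\ |\mathcal Nh-h|\le C\eps(1+\zeta)^{-3}.
\end{aligned}
\end{equation}

Next let $m(\zeta):=(\zeta e^{1-\zeta})^{1/\eps}$. Put $E_\zeta:=(0,\zeta)$ for $\zeta<1$ and $E_\zeta:=(\zeta,\infty)$ for $\zeta>1$. For bounded continuous $H$, define
\[
\cM H(\zeta):=\frac1{m(\zeta)}\int_{E_\zeta}H|m'|,\qquad \Lambda(H):=\cM H(1^+)-\cM H(1^-)=-\int_0^\infty Hm' .
\]
Again $\cM H$ is an average of $H$. For $\zeta\ne1$,
\begin{equation}\label{Mid}
(\cM H)'=\frac{1-\zeta}{\eps\zeta}\,(H-\cM H),
\end{equation}
and, if $H\in C^1$, integration by parts gives $|H-\cM H|\le m(\zeta)^{-1}\int_{E_\zeta}m|H'|$. Since $m|\zeta-1|/\zeta=\eps|m'|$, it follows that
\begin{equation}\label{Mest}
|H'|\le|\zeta-1|/\zeta\ \Longrightarrow\ |H-\cM H|\le\eps,\quad|\Lambda(H)|\le2\eps .
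\end{equation}
As $m$ is log-concave with maximum $m(1)=1$, we have $m(\zeta)^{-1}\int_{E_\zeta}m\le\int_0^\infty m$. For $\psi(\zeta):=(\zeta-1)/(\zeta+1)$, Laplace's method therefore gives
\begin{equation}\label{psiest}
|\psi-\cM\psi|\le C\sqrt\eps,\qquad \Lambda(\psi)=\int_0^\infty m\psi'\ge C^{-1}\sqrt\eps .
\end{equation}

Finally, for continuous $G$ with $G(\zeta)-G(1)=O((\zeta-1)^2)$, let
\[
\cR G(\zeta):=G(1)+(\zeta-1)\int_1^\zeta\frac{G(1)-G(\xi)}{(\xi-1)^2}\,d\xi .
\]
This $C^1$ function solves $p-(\zeta-1)p'=G$. Using $\int_0^\infty\min\{Al^{-2},B\}\,dl=2\sqrt{AB}$, we obtain
\begin{align}
|G-G(1)|\le\min\{A,B(\zeta-1)^2\}&\ \Longrightarrow\ |(\cR G)'|\le3\sqrt{AB},\label{R1}\\
G-G(1)\le\min\{A,B(\zeta-1)^2\}&\ \Longrightarrow\ \cR G\ge G(1)-2\sqrt{AB}\,|\zeta-1|.\label{R2}
\end{align}

\smallskip\noindent\emph{Step 2: The map.}
Fix a connected component of $\{c=c_0\}$. It is a compact interval, possibly a point, because $\rho$ is bounded. By the mean value theorem, we can enlarge it by less than $1$ on each side to an interval $[\eta_-,\eta_+]$ such that
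\begin{equation}\label{eta}
c'(\eta_-)>0>c'(\eta_+),\qquad c\ge c_0-\tau\ \text{ and }\ |c'|\le\tau\ \text{ on }[\eta_-,\eta_+].
\end{equation}
Let $\mathcal K$ be the set of $(\eta,W,p)\in[\eta_-,\eta_+]\times C([0,\infty))\times C^1([0,\infty))$ with
\[
|W|\le\frac8{c_0(1+\zeta)^2},\qquad p\ge\frac{c_0}4(1+\zeta),\qquad p(1)\le2c_0,\qquad|p'|\le K.
\]
It is nonempty and convex, and it is closed for the locally uniform convergence of $W$, $p$ and $p'$.

Given an element of $\mathcal K$, put $U:=\eta-\int_1^\zeta W$, so that $|U|\le C$. Define in turn
\begin{align*}
W^0&:=\frac{\rho(U)}{(1+\zeta)p},&
\widetilde W&:=\mathcal N\Big(W^0-\frac{\eps\zeta}{1+\zeta}\,b(U)W^2\Big),\\
F&:=c\Big(\eta-\int_1^\zeta\widetilde W\Big)+2\eps\zeta\frac{(p')^2}p,&
\mu&:=\Lambda(F)/\Lambda(\psi),\\
G&:=\cM(F-\mu\psi),&
\widetilde p&:=\frac{c_0}2(\zeta-1)+\cR G,
\end{align*}
and let $\widetilde\eta$ be the projection of $\eta-\mu$ onto $[\eta_-,\eta_+]$. The choice of $\mu$ makes $G$ continuous at $\zeta=1$, and \eqref{Gprime} below shows that $\cR G$ is well defined.

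\smallskip\noindent\emph{Step 3: $(\widetilde\eta,\widetilde W,\widetilde p)$ belongs to $\mathcal K$.}
We have $0<W^0\le4c_0^{-1}(1+\zeta)^{-2}$ and $|(W^0)'|\le CK(1+\zeta)^{-3}$. By \eqref{Nest},
\begin{equation}\label{West}
|\widetilde W-W^0|\le C_K\,\eps\,(1+\zeta)^{-3}.
\end{equation}
This gives the required bound on $\widetilde W$ for small $\eps$.

Let $F^0:=c(\eta-\int_1^\zeta W^0)$. Then $|F-F^0|\le C_K\eps$, $|(F^0)'|\le C$ and $|(F^0)''|\le CK$. Put
\[
\mu^0:=2(F^0)'(1)=-\frac{c'(\eta)\rho(\eta)}{p(1)},\qquad F^\sharp:=F^0-\mu^0\psi .
\]
Then $|\mu^0|\le C\tau$ and $(F^\sharp)'(1)=0$, so $|(F^\sharp)'|\le CK|\zeta-1|/\zeta$. We also have $F^0\le c_0$ and $F^\sharp(1)=c(\eta)\ge c_0-\tau$; this is where the global maximum in (\textbf{A2}) enters. Therefore
\[
-C\min\{1,K(\zeta-1)^2\}\le F^\sharp-F^\sharp(1)\le C\min\{\tau,K(\zeta-1)^2\}.
\]
From \eqref{R1} and \eqref{R2} we get
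\begin{equation}\label{mainpart}
|(\cR F^\sharp)'|\le C\sqrt K,\qquad \cR F^\sharp\ge c_0-\tau-C\sqrt{K\tau}\,|\zeta-1| .
\end{equation}

To compare $G$ with $F^\sharp$, write
\[
H:=F-\mu\psi=F^\sharp+(\mu^0-\mu)\psi+(F-F^0).
\]
Apply $\Lambda$ and use $\Lambda(H)=0$, \eqref{Mest} and \eqref{psiest}. This gives
\begin{equation}\label{muest}
|\mu-\mu^0|\le C_K\sqrt\eps .
\end{equation}
The same estimates now show that each of the three summands of $H$ differs from its image under $\cM$ by at most $C_K\eps$. Hence $|H-G|\le C_K\eps$, and by \eqref{Mid},
\begin{equation}\label{Gprime}
|G'|\le C_K|\zeta-1|/\zeta .
\end{equation}
So $D:=G-F^\sharp$ satisfies
\[
|D|\le C_K\sqrt\eps,\qquad |D-D(1)|\le C_K\min\{\sqrt\eps,(\zeta-1)^2\}.
\]
By \eqref{R1}, $|(\cR D)'|\le C_K\eps^{1/4}$. Together with \eqref{mainpart}, this yields
\begin{gather*}
|\widetilde p\,'|\le C\sqrt K+C_K\eps^{1/4},\qquad \widetilde p(1)\le c_0+C_K\sqrt\eps,\\
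\widetilde p\ge\Big(\frac{c_0}2-C_K\big(\sqrt\tau+\eps^{1/4}\big)\Big)(1+\zeta).
\end{gather*}
Choosing $K$ large, then $\tau$ small, and then $\eps$ small, we obtain the three conditions on $\widetilde p$.

\smallskip\noindent\emph{Step 4: The fixed point.}
Fix $\eps$. The derivatives of $\widetilde W$ and $G$ are bounded on compact subsets of $(0,\infty)$, uniformly over $\mathcal K$. Near $0$, both $\widetilde W$ and $G$ are averages over $(0,\zeta)$ of functions $h$ with $h(\xi)=h(0)+O(\xi)$ uniformly, so they are equicontinuous there too. Moreover,
\[
\widetilde p\,'=\frac{\widetilde p-G}{\zeta-1},\qquad \widetilde p\,''=-\frac{G'}{\zeta-1}\qquad(\zeta\neq1).
\]
By \eqref{Gprime} and the Arzel\`a--Ascoli theorem, the image of $\mathcal K$ is relatively compact. The map is continuous by dominated convergence. The Schauder--Tychonoff theorem gives a fixed point.

By \eqref{eta}, \eqref{muest} and $p(1)\le2c_0$, for small $\eps$ we have $\mu<0$ whenever $\eta=\eta_-$, and $\mu>0$ whenever $\eta=\eta_+$. So at the fixed point $\eta$ is interior and $\mu=0$. Then \eqref{Mid} gives
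\[
\eps\zeta p''=F-G=F-p+(\zeta-1)p',
\]
which is \eqref{odep}. The identity $W=\widetilde W$ is \eqref{odeW}.

\smallskip\noindent\emph{Step 5: Properties \textup{(i)} and \textup{(ii)}.}
From now on $K$ is fixed, and constants depend only on $b$. By \eqref{odeW} and \eqref{West}, $|\zeta W'|\le C(1+\zeta)^{-2}$. Thus $V:=\Phi(U)$ takes values in a fixed compact interval $I_0\subset I$, which we may assume contains $0$, and
\begin{equation}\label{final}
|V'|+|(\zeta V')'|\le\frac C{(1+\zeta)^2},\qquad \frac1C\le\frac p{1+\zeta}\le C,\qquad|p'|+|p-\zeta p'|\le C .
\end{equation}
For the last bound we used $p-\zeta p'=G-p'$.

It follows that the functions \eqref{ansatz} are locally Lipschitz on $\HH$, with $\sv(0,x)=V(\infty)$. They solve $\cL\sv=\sigma(\sv)\sfq$ and $\cL^*\sfq=\frac12\sigma'(\sv)\sfq^2$ weakly, also across $x=0$. The first equation has a constant initial value, and for the second $t=0$ is the final time. Local Schauder estimates \cite{LSU} therefore give $\sv,\sfq\in C^\infty(\HH)$.

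Property (i) follows from \eqref{final}. The first equation reads $V'=-\mathcal N\big(\sigma(V)/((1+\zeta)p)\big)<0$. Hence $V(0)\ne V(\infty)$, which is (ii).

\smallskip\noindent\emph{Step 6: Property \textup{(iii)}.}
Let $[h]$ be the supremum of $|h|+|h_t|+|\nabla h|+|\Delta h|$ over $\{1\le\theta\le2\}$. Bounds for $[\,\cdot\,]$ pass to products and to compositions with smooth functions, with constants independent of $d$.

Put $\mathsf y:=\frac12x\cdot\nabla\sv=\zeta V'(\zeta)$. By \eqref{final}, the functions $\sv$, $\sfq$, $\mathsf y$ and their first derivatives in $(t,z)$ are bounded by $C$ on this set. Their Laplacians are then bounded by $C$ as well, by the two equations and the identity
\[
\cL\mathsf y=z\,\partial_z\big(\sigma(\sv)\sfq\big)-\Delta\sv .
\]
Since $\Delta=\partial_z+\eps z\partial_z^2$, the functions $\chi(\theta)$, $\chi'(\theta)$ and $\cL(\chi(\theta))$ also have bounded $[\,\cdot\,]$. Finally,
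\[
\cL(\chi(\theta)\sv)=\chi(\theta)\sigma(\sv)\sfq+\sv\,\cL(\chi(\theta))-2\eps\chi'(\theta)\mathsf y .
\]
Dividing by $\sigma(\chi(\theta)\sv)$, we find that $h:=q[\chi(\theta)\sv]$ satisfies $[h]\le C$. This implies (iii). \qed

\section{Proof of Lemma~\ref{lem:corr}}\label{B}

We use an expansion in powers and logarithms, as in the theory of conical singularities \cite{Ko}. Let $\cH_j$ be the space of finite sums of functions $\theta^j(\log\theta)^k\omega$, where $k\ge0$ is an integer and $\omega\in C^\infty(\HH)$ is homogeneous of degree $0$. Below, $\sigma$ and its derivatives are evaluated at $\sv$. The linearized equation $\cP'(\sv)y=h$ is equivalent to the system
\begin{equation}\label{lin}
\cL y=\sigma'\sfq\,y+\sigma w,\qquad \cL^*w=\tfrac12\sigma''\sfq^2y+\sigma'\sfq\,w+h .
\end{equation}

\smallskip\noindent\emph{Step 1: Homogeneous solution operators.}
Let $X$ be the Banach space of continuous complex functions on $\HH$ that are homogeneous of degree $0$. We identify it with $C(\{\theta=1\})$. For $\omega\in X$, set
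\[
\cG_\alpha\omega:=\theta^{-\alpha}\int_0^te^{(t-s)\Delta}(\theta^{\alpha-1}\omega)(s)\,ds,\qquad
\cG^*_\alpha\omega:=\theta^{1-\alpha}\int_t^\infty e^{(s-t)\Delta}(\theta^{\alpha-2}\omega)(s)\,ds .
\]
The first family is holomorphic on $\Pi:=\{\operatorname{Re}\alpha>1-d/2\}$, and the second on $\Pi\cap\{\operatorname{Re}\alpha<1\}$. Both consist of compact operators on $X$, by local H\"older estimates.

To continue $\cG^*_\alpha$ to $\Pi$, split the integral over $(s,\xi)$ at $\theta(s,\xi)=2$. The inner part is holomorphic on $\Pi$. In the outer part the heat kernel $\Gamma(s-t,\xi-x)$, extended by zero for $s\le t$, is smooth in $(t,x)\in\{\theta\le1\}$. We expand it at $(t,x)=O$ to order $N$.

The remainder is $O(\theta(s,\xi)^{-(d+N+1)/2})$, together with its first derivatives in $(t,x)$. It defines a compact operator that is holomorphic for $\operatorname{Re}\alpha<1+(N+1)/2$. By homogeneity, each Taylor term contributes a fixed operator of rank at most one, multiplied by
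\[
\int_2^\infty\theta^{\alpha-2-k/2}\,d\theta=\frac{2^{\alpha-1-k/2}}{1+k/2-\alpha}
\]
for some integer $k\ge0$. So $\cG_\alpha^*$ extends meromorphically to $\Pi$, with compact values and principal parts of finite rank. The identity $\cL^*(\theta^{\alpha-1}\cG^*_\alpha\omega)=\theta^{\alpha-2}\omega$ persists by analytic continuation.

It follows that $y=\theta^\alpha Y$ and $w=\theta^{\alpha-1}Z$ solve \eqref{lin}, with $h=\theta^{\alpha-2}\omega$ and $y(0,\cdot)=0$, as soon as
\begin{equation}\label{Fred}
(\mathrm{Id}-\mathcal T_\alpha)(Y,Z)=(0,\cG^*_\alpha\omega),
\end{equation}
where
\[
\mathcal T_\alpha(Y,Z):=\Big(\cG_\alpha\big(\sigma'\theta\sfq\,Y+\sigma Z\big),\ \cG^*_\alpha\big(\tfrac12\sigma''(\theta\sfq)^2Y+\sigma'\theta\sfq\,Z\big)\Big).
\]
If $\omega$ is smooth, so are $Y$ and $Z$, by local Schauder estimates.

\smallskip\noindent\emph{Step 2: Invertibility at one point.}
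Let $\alpha=(2-d)/4\in\Pi$, and let $(Y,Z)$ be a real element of the kernel of $\mathrm{Id}-\mathcal T_\alpha$. For this exponent, a homogeneous function of degree $\alpha-1$ has the same $L^2$ norm on every shell $\{R\le\theta\le2R\}$.

Let $y_R$ and $w_R$ be the products of $y$ and $w$ with $\chi(\theta/R)(1-\chi(R\theta))$. They satisfy \eqref{lin} with $h=0$, up to errors supported in two such shells. By scaling, these errors contribute $O(1)$ as $R\to\infty$ to the integrals below, which are all over $\HH$.

Since $y_R(0,\cdot)=0$, we have $\int w_R\,\cL y_R=\int y_R\,\cL^*w_R$. This gives
\[
\int\sigma w_R^2=\frac12\int\sigma''\sfq^2y_R^2+O(1).
\]
By Theorem~\ref{thm:self}(i) and the first equation of \eqref{lin},
\[
\|\cL y_R\|_{L^2}\le C\|y_R/\theta\|_{L^2}+O(1),
\]
with $C$ depending only on $b$. Lemma~\ref{lem:hardy}, applied on a large cylinder, shows that $\|y_R/\theta\|_{L^2}=O(1)$ if $d\ge16C$. But this norm grows like $\sqrt{\log R}$ unless $y=0$. Hence $y=0$, and then $w=0$. We take $d_3:=\max\{d_2,7,16C\}$. By the Fredholm alternative, $\mathrm{Id}-\mathcal T_\alpha$ is invertible.

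\smallskip\noindent\emph{Step 3: Solvability in $\cH_j$.}
We use the meromorphic Fredholm theorem \cite{GS}. It concerns a family $\mathcal T_\alpha$ of compact operators on a Banach space, meromorphic on a connected open set and with principal parts of finite rank. If $\mathrm{Id}-\mathcal T_\alpha$ is invertible at one point, then its inverse is meromorphic on that set.

Thus, for smooth $\omega$, equation \eqref{Fred} has a solution $(Y_\alpha,Z_\alpha)$ that is meromorphic on $\Pi$. For integers $j\ge2$ and $k\ge0$, integrate over a small circle around $j$:
\[
y:=\frac{k!}{2\pi i}\oint\frac{\theta^\alpha Y_\alpha}{(\alpha-j)^{k+1}}\,d\alpha .
\]
Then $y\in\cH_j$, $y(0,\cdot)=0$ and $\cP'(\sv)y=\theta^{j-2}(\log\theta)^k\omega$. Taking real parts and sums, we conclude that every $h\in\cH_{j-2}$ equals $\cP'(\sv)y$ for some $y\in\cH_j$ with $y(0,\cdot)=0$.

\smallskip\noindent\emph{Step 4: Summation.}
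Define $\Upsilon\in C^\infty(I)$ by $\Upsilon(\Phi(s)):=s/(\lambda\rho(s))$. Insert a formal series $\sv+\sum_{j\ge2}y_j$, with $y_j\in\cH_j$, into $\cP+\Upsilon$, and expand around $\sv$.

A term that is multilinear in $y_{j_1},\dots,y_{j_l}$ lies in $\cH_{j_1+\dots+j_l-2}$ if it comes from $\cP$, and in $\cH_{j_1+\dots+j_l}$ if it comes from $\Upsilon$. Recall that $\cP(\sv)=0$. The component in $\cH_{j-2}$ is therefore $\cP'(\sv)y_j$ plus a function determined by $\sv$ and the $y_i$ with $i<j$. By Step 3 we can choose the $y_j$ successively, with $y_j(0,\cdot)=0$, so that all components vanish.

As in Borel's lemma, set $y:=\sum_{j\ge2}\chi(\theta/r_j)\,y_j$, with $r_j\to0$ so fast that
\[
\partial_t^l\partial_x^\gamma\Big(y-\sum_{j=2}^Ny_j\Big)=O\big(\theta^{N+1/2-l-|\gamma|/2}\big)\qquad\text{as }\theta\to0
\]
for all $N\ge1$, $l$ and $\gamma$. The case $N=1$ is \eqref{ysmall}. By Taylor's formula, $(\cP+\Upsilon)(\sv+y)$ and all its derivatives vanish to infinite order at $O$. Multiplying by $\lambda\rho(\hat u)$ completes the proof. \qed

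\end{document}
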